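# A Short Proof of the Oracle Property for Distributed Sparse Expectile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Pan and Liu proposed distributed expectile regression estimators with SCAD and adaptive LASSO penalties and stated their oracle properties. We give a short proof that treats both penalties at once. The first-order condition is written as an exact linear system. One inner product gives the rate of convergence, the rows of the zero coefficients give sparsity, and the other rows give asymptotic normality. The argument needs no expansion of the objective function, no convexity lemma and no argmin theorem, and it covers every local minimizer. We also supply conditions that the original statements need but omit, and we correct the limiting covariance for inconsistent initial estimators.

**INDEX TERMS** Expectile regression, oracle property, SCAD, adaptive LASSO, distributed estimation.

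## I. INTRODUCTION

When a sample is spread over several machines, gradients are much cheaper to exchange than observations. Shamir *et al.* [16] and Jordan *et al.* [9] therefore replace the global loss by a local loss plus a linear correction, computed at an initial estimator. Fan *et al.* [2] call the result the gradient-enhanced loss (GEL).

Pan and Liu [14] applied this construction to the expectile regression of Newey and Powell [13], with the smoothly clipped absolute deviation (SCAD) penalty [3] and the adaptive LASSO penalty [21]. Their main result is the oracle property: the zero coefficients are found with probability tending to one, and the others have the limit law they would have if the support were known.

Their proof follows the pattern of Fan and Li [3], Wu and Liu [18] and Zhao and Zhang [20]. It expands the objective function, makes the expansion uniform by Pollard's convexity lemma [15], and traps a local minimizer in a ball. It then compares objective values to obtain sparsity and applies an argmin lemma [6]. The adaptive LASSO requires a further argmin argument, with a limit that takes infinite values. The recent extension to $L^k$-quantiles by Atanane *et al.* [1] also relies on the theory of convex processes. For general nonconvex problems in high dimension, Loh and Wainwright [12] instead construct a candidate solution and a dual certificate. They need the curvature of the loss to dominate the concavity of the penalty, which is not assumed in [14].

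We use only the first-order condition. On a zero coefficient, the derivative of the penalty has the sign of the estimation error, so it can be dropped from the error bound whether or not the penalty is convex. The whole optimization argument then reduces to a deterministic lemma with a three-line proof. What remains is a law of large numbers for one matrix and a central limit theorem for one vector.

The individual ideas have precedents. Testing a first-order condition against the error is used by Loh and Wainwright [11], and integrated Hessians appear in [12]. Error bounds in terms of the score and the weights on the support appear in Fan *et al.* [4]. Huang and Xie [8] sharpen a crude rate by using the flatness of SCAD, and related results for stationary points are in [17], [19]. Zou [21] obtains sparsity from the optimality conditions. The two-sided curvature bound for the expectile loss is used by Gu and Zou [5], and our treatment of small residuals parallels Holzmann and Klar [7]. Our contribution is to combine these ideas into a complete elementary proof.

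Read literally, with an arbitrary initial estimator and only the printed conditions, the theorems of [14] are false; Section III-C gives counterexamples. With the missing conditions supplied, we prove all the printed conclusions for consistent initial estimators. For an inconsistent initial estimator we prove the same rate and sparsity, and we find the correct covariance.

Section II defines the estimators and derives the linear system. Section III states the theorems and examines their conditions, and Section IV concludes. The proofs are in the Appendix.

## II. DISTRIBUTED ESTIMATION IN PENALIZED EXPECTILE REGRESSION

Consider the model
$$y_i=x_i^{\mathrm T}\beta_0+\epsilon_i,\qquad i=1,\dots,N, \tag{2.1}$$
in which the first $q$ coordinates of $\beta_0\in\mathbb R^p$ are nonzero and the others vanish. On a $p$-vector, the subscripts 1 and 2 denote these two blocks, while $k$ denotes a single coordinate. The first block of $\beta_0$ is $\beta_{10}$, and matrices are partitioned accordingly. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

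The $N=nm$ observations are divided equally among $m$ machines, either in consecutive blocks or uniformly at random, independently of the data. Machine $l$ holds $\{x_{li},y_{li}\}_{i=1}^n$. As in the proofs of [14], $p$, $m$ and $\beta_0$ are fixed and $n\to\infty$.

For $\tau\in(0,1)$, put
$$\omega(t)=\tau I(t>0)+(1-\tau)I(t\le0),\qquad \rho_\tau(t)=\omega(t)t^2,\qquad \varphi_\tau(t)=\rho_\tau'(t)=2\omega(t)t .$$
The local and global losses are $Q_l(\beta)=n^{-1}\sum_i\rho_\tau(y_{li}-x_{li}^{\mathrm T}\beta)$ and $Q_N=m^{-1}\sum_lQ_l$. Given an initial estimator $\overline\beta$, the GEL function on a fixed machine $j$ is
$$Q(\beta)=Q_j(\beta)+\langle\nabla Q_N(\overline\beta)-\nabla Q_j(\overline\beta),\beta\rangle .$$
Let $\widehat\beta^{(SCAD)}$ and $\widehat\beta^{(AL)}$ be any measurable choices of local minimizers of
$$Q(\beta)+\sum_{k=1}^pp_\lambda(|\beta_k|)\qquad\text{and}\qquad Q(\beta)+\lambda\sum_{k=1}^p\overline w_k|\beta_k|, \tag{2.2}$$
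respectively. Put $G_l=n^{-1}\sum_ix_{li}x_{li}^{\mathrm T}$. If $G_j$ is positive definite, which will hold with probability tending to one, then $Q$ is strongly convex and global minimizers exist.

The SCAD penalty with parameter $a>2$ is nonnegative and continuously differentiable on $[0,\infty)$. Beyond this we use only
$$0\le p_\lambda'\le\lambda,\qquad p_\lambda'=\lambda\ \text{ on }[0,\lambda],\qquad p_\lambda'=0\ \text{ on }[a\lambda,\infty). \tag{2.3}$$
The adaptive weights are those used in the proof of [14, Theorem 3]. That is, $\overline w_k=|\widetilde\beta_k|^{-r}$, where $r>0$ and $\widetilde\beta$ is a consistent estimator with $\widetilde\beta_2=O_p(N^{-1/2})$. An infinite weight forces its coefficient to be zero.

Since $\varphi_\tau$ is an indefinite integral of $2\omega$, we have the exact identity
$$\nabla Q_l(\beta)-\nabla Q_l(\beta_0)=H_l(\beta)(\beta-\beta_0), \tag{2.4}$$
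where
$$H_l(\beta)=\frac2n\sum_{i=1}^nx_{li}x_{li}^{\mathrm T}\int_0^1\omega\big(\epsilon_{li}-t\,x_{li}^{\mathrm T}(\beta-\beta_0)\big)\,dt. \tag{2.5}$$

Let $\widehat\beta$ be either estimator. Define the penalty slopes by $v_k=p_\lambda'(|\widehat\beta_k|)$ for SCAD and $v_k=\lambda\overline w_k$ for the adaptive LASSO, and set
$$u=\widehat\beta-\beta_0,\qquad S=\nabla Q(\beta_0),\qquad H=H_j(\widehat\beta),\qquad z=-\nabla Q(\widehat\beta).$$
At a local minimizer, the directional derivatives of (2.2) along the coordinate axes are nonnegative. Together with (2.4), this gives
$$S+Hu+z=0,\qquad |z_k|\le v_k,\qquad z_k=v_k\,\mathrm{sgn}(\widehat\beta_k)\ \text{ if }\widehat\beta_k\ne0. \tag{2.6}$$
No other property of $\widehat\beta$ is used.

## III. ASYMPTOTIC PROPERTIES

We work under the following conditions.

**(C1)** The errors are independent and identically distributed (i.i.d.) and independent of the covariates. They have a finite second moment and $\tau$-expectile zero, that is, $\mathrm E\varphi_\tau(\epsilon)=0$.

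**(C2)** The matrices $T_N=\sum_{i=1}^Nx_ix_i^{\mathrm T}$ satisfy $T_N/N\to\Sigma$, almost surely if the covariates are random, and $\Sigma$ is positive definite.

**(C3)** The initial estimator, which may depend on the data, converges in probability to a fixed vector $\beta_*$, and one of the following holds:

(i) $\beta_*=\beta_0$ and $\overline\beta-\beta_0=O_p(N^{-1/2})$;

(ii) $\beta_*$ is arbitrary, and the covariates are i.i.d. with $\mathrm E\|x\|^4<\infty$.

**(C4)** Either $\tau=1/2$ or $\mathrm P(\epsilon=0)=0$.

Conditions (C1) and (C2) are those of [14], with the independence of errors and covariates made explicit. Remark 4 removes that independence. Condition (C4) is needed only for normality.

With $\overline\epsilon=\epsilon-x^{\mathrm T}(\beta_*-\beta_0)$, the constants of [14] are
$$g(\tau)=\mathrm E\,\omega(\epsilon),\qquad c(\tau)=\tfrac14\mathrm E\varphi_\tau(\epsilon)^2,\qquad a(\tau)=\mathrm{Var}\,\varphi_\tau(\overline\epsilon),$$
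$$b(\tau)=\mathrm{Cov}\big(\varphi_\tau(\overline\epsilon),\varphi_\tau(\epsilon)\big),\qquad d(\tau)=(m-1)\big(a(\tau)-2b(\tau)\big)+4mc(\tau).$$
We also need a matrix version of $d(\tau)$. In case (ii), put $\xi=\varphi_\tau(\overline\epsilon)x$, $\zeta=\varphi_\tau(\epsilon)x$, $A=\mathrm{Var}(\xi)$ and $B=\mathrm{Cov}(\xi,\zeta)$. In case (i), put $A=B=4c(\tau)\Sigma$. Define
$$\Omega=(m-1)(A-B-B^{\mathrm T})+4mc(\tau)\Sigma,\qquad V=\frac{\Sigma_{11}^{-1}\Omega_{11}\Sigma_{11}^{-1}}{4g^2(\tau)} .$$
The calculation in [14, Lemma 4] amounts to taking $A=a(\tau)\Sigma$ and $B=b(\tau)\Sigma$. Whenever these identities hold, $V$ is the covariance stated there:
$$V=\frac{d(\tau)}{4g^2(\tau)}\Sigma_{11}^{-1}. \tag{3.1}$$
In particular, (3.1) holds if $\beta_*=\beta_0$, and then $d(\tau)=4c(\tau)$.

### A. SCAD

**Theorem 1 (Consistency):** Assume (C1)–(C3) and $\lambda\to0$. Then $\|\widehat\beta^{(SCAD)}-\beta_0\|=O_p(N^{-1/2})$.

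**Theorem 2 (Oracle Property):** Assume (C1)–(C3), $\lambda\to0$ and $\sqrt N\lambda\to\infty$.

(a) *Sparsity:* $\mathrm P(\widehat\beta_2^{(SCAD)}=0)\to1$.

(b) *Asymptotic normality:* If (C4) also holds, then $\sqrt N(\widehat\beta_1^{(SCAD)}-\beta_{10})\xrightarrow{d}\mathcal N(0,V)$.

*Remark 1:* The SCAD estimator is defined in [14] as a global minimizer, but the proof there produces only some local minimizer near $\beta_0$. Theorems 1 and 2 cover both, since they hold for every choice of local minimizer.

### B. ADAPTIVE LASSO

**Theorem 3 (Oracle Property):** Assume (C1)–(C3), $\sqrt N\lambda\to0$ and $N^{(r+1)/2}\lambda\to\infty$.

(a) *Sparsity:* $\mathrm P(\widehat\beta_2^{(AL)}=0)\to1$.

(b) *Asymptotic normality:* If (C4) also holds, then $\sqrt N(\widehat\beta_1^{(AL)}-\beta_{10})\xrightarrow{d}\mathcal N(0,V)$.

*Remark 2:* For both penalties, part (b) comes from the expansion
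$$\sqrt N(\widehat\beta_1-\beta_{10})=-\big(2g(\tau)\Sigma_{11}\big)^{-1}\sqrt N S_1+o_p(1). \tag{3.2}$$
The average of $S$ over $j=1,\dots,m$ is exactly $\nabla Q_N(\beta_0)$. Hence the average of the $m$ estimators has the centralized limiting covariance $c(\tau)g^{-2}(\tau)\Sigma_{11}^{-1}$, even if $\beta_*\ne\beta_0$. A related benefit of averaging is shown in [2] for smooth losses.

### C. ROLE OF THE CONDITIONS

*Remark 3:* The argument applies to every initial estimator for which the theorems of [14] are true. To see this, assume (C1), (C2) and (C4), and let $\overline\beta$ be arbitrary. Our proofs of the rate, sparsity and (3.2) use (C3) only to obtain $S=O_p(N^{-1/2})$. Conversely, if Theorem 1 holds for $\lambda=1/N$, then (2.6) and Lemma 2(a) below force $S=O_p(N^{-1/2})$. So the three printed theorems hold if and only if $\sqrt NS$ is bounded in probability and $\sqrt NS_1\xrightarrow{d}\mathcal N(0,d(\tau)\Sigma_{11})$.

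*Remark 4:* In place of (C1), suppose that the pairs $(x_i,\epsilon_i)$ are i.i.d., with $\mathrm E[\varphi_\tau(\epsilon)\mid x]=0$ and $\mathrm E[(1+\epsilon^2)\|x\|^2]<\infty$. The theorems then hold with $\mathrm E[\omega(\epsilon)xx^{\mathrm T}]$ in place of $g(\tau)\Sigma$ and $\mathrm E[\varphi_\tau(\epsilon)^2xx^{\mathrm T}]$ in place of $4c(\tau)\Sigma$. Indeed, the ordinary law of large numbers and central limit theorem give the limits of $H_l(\beta_0)$ and $\sqrt N\nabla Q_N(\beta_0)$. The right side of (A.1) has mean $2m\mathrm E[\|x\|^2I(|\epsilon|\le\eta)]$, which vanishes as $\eta\downarrow0$ when $\mathrm P(\epsilon=0)=0$. The rest of the proof is unchanged.

*Remark 5:* The following examples satisfy the printed conditions of [14] and contradict its conclusions. In each, $p=q=1$.

1. *Inconsistent initial value.* Let $\tau=1/2$, $m\ge2$ and $\overline\beta=\beta_0+1$, with $x$ and $\epsilon$ independent standard normal variables. Formula (3.1) gives $m$. However, $A=3$ and $B=1$, so the true limiting variance is $2m-1$.

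2. *No fourth moment.* In the first example take $m=2$, and let $\mathrm Ex^2=1$ but $\mathrm Ex^4=\infty$. Then $S=\nabla Q_N(\beta_0)+(T_N/N-G_j)$. The last term is an average of $n$ i.i.d. symmetric variables of infinite variance, so it is not $O_p(N^{-1/2})$. By Remark 3, the conclusion of Theorem 1 fails.

3. *An atom at zero* (compare [7]). Let $\tau=2/3$, $x=1$ and $\overline\beta=\beta_0$, with $\epsilon$ uniform on $\{-2,0,1\}$. For SCAD, $u=-S/H$ with probability tending to one. By (2.5), $H=8/9+o_p(1)$ when $u>0$ and $H=10/9+o_p(1)$ when $u<0$. The limit of $\sqrt Nu$ is therefore not normal.

4. *Heteroskedastic errors.* Let $\tau=1/2$, $\overline\beta=\beta_0$ and $\epsilon=xe$, with $x$ and $e$ independent standard normal variables. Formula (3.1) gives 1, whereas Remark 4 gives $\mathrm Ex^4=3$.

## IV. CONCLUSION AND DISCUSSION

The rate, sparsity and limit law of both estimators follow from the single system (2.6). The penalty enters only through the slopes $v_k$, and the initial estimator enters only through $S$. This separation shortens the proof and shows when the covariance (3.1) is valid.

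Like the theorems of [14], ours concern a fixed dimension, a fixed $\beta_0$ and exact local minimizers. They do not address $p>n$, where $H$ is singular, or the convergence of the algorithm proposed in [14].

## APPENDIX
## PROOF OF THEOREMS

We need three lemmas. The first is deterministic, and the other two describe $H$ and $S$.

**Lemma 1:** Suppose that (2.6) holds and that the eigenvalues of the symmetric matrix $H$ lie in $[\kappa,L]$, with $\kappa>0$. Then

(a) $\kappa\|u\|\le\|S\|+\|v_1\|$;

(b) $\widehat\beta_k=0$ whenever $v_k>\|S\|+L\|u\|$.

*Proof of Lemma 1:* For $k>q$ we have $u_k=\widehat\beta_k$, so $z_ku_k\ge0$. Hence
$$\kappa\|u\|^2\le u^{\mathrm T}Hu=-u^{\mathrm T}S-u^{\mathrm T}z\le(\|S\|+\|v_1\|)\|u\|,$$
which gives (a). If $\widehat\beta_k\ne0$, then $v_k=|z_k|\le\|S\|+L\|u\|$, which gives (b). ∎

**Lemma 2:** Assume (C1) and (C2), and fix a machine $l$.

(a) There are constants $0<\kappa<L$ such that, with probability tending to one, the eigenvalues of $H_l(\beta)$ lie in $[\kappa,L]$ for all $\beta$.

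(b) If (C4) holds and $\check\beta-\beta_0=O_p(N^{-1/2})$, then $H_l(\check\beta)\xrightarrow{\mathrm P}2g(\tau)\Sigma$.

*Proof of Lemma 2:* Means and variances are taken given the covariates. By (C2), $\|x_N\|^2=\mathrm{tr}(T_N-T_{N-1})=o(N)$. Therefore
$$M_N:=\max_{i\le N}\|x_i\|=o(\sqrt N),\qquad \theta_N:=n^{-2}\sum_{i=1}^N\|x_i\|^4\le n^{-2}M_N^2\,\mathrm{tr}\,T_N\to0 .$$

(a) For consecutive blocks, $G_l=(T_{ln}-T_{(l-1)n})/n$. For a random split, $G_l$ has mean $T_N/N$, and its entries have variance at most $\theta_N$. In both cases $G_l\xrightarrow{\mathrm P}\Sigma$. The claim follows because (2.5) gives $2\min(\tau,1-\tau)G_l\preceq H_l(\beta)\preceq2G_l$.

(b) Given the split as well, $H_l(\beta_0)$ has mean $2g(\tau)G_l$, and its entries have variance at most $4\theta_N$. Thus $H_l(\beta_0)\xrightarrow{\mathrm P}2g(\tau)\Sigma$. If $\tau=1/2$, then $H_l$ is constant and we are done.

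Otherwise fix $\eta>0$. With probability tending to one, $M_N\|\check\beta-\beta_0\|\le\eta$. The integrand in (2.5) then equals $\omega(\epsilon_{li})$ unless $|\epsilon_{li}|\le\eta$, so
$$\|H_l(\check\beta)-H_l(\beta_0)\|\le\frac2n\sum_{i=1}^N\|x_i\|^2I(|\epsilon_i|\le\eta). \tag{A.1}$$
The mean of the right side tends to $2m\,\mathrm{tr}(\Sigma)\,\mathrm P(|\epsilon|\le\eta)$. Apply Markov's inequality and let $\eta\downarrow0$. ∎

**Lemma 3:** Under (C1)–(C3), $S=O_p(N^{-1/2})$. If (C4) also holds, then $\sqrt NS\xrightarrow{d}\mathcal N(0,\Omega)$.

*Proof of Lemma 3:* *Case (i).* By (2.4),
$$S=-\frac1N\sum_{i=1}^N\varphi_\tau(\epsilon_i)x_i+\frac1m\sum_{l=1}^m\big[H_l(\overline\beta)-H_j(\overline\beta)\big](\overline\beta-\beta_0).$$
By Lemma 2, the second term is $O_p(N^{-1/2})$, and it is $o_p(N^{-1/2})$ under (C4). The first term, multiplied by $\sqrt N$, tends to $\mathcal N(0,4c(\tau)\Sigma)$ by the Lindeberg–Feller theorem applied given the covariates. Indeed, for each $\eta>0$ the Lindeberg sum is at most
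$$N^{-1}\mathrm{tr}(T_N)\,\mathrm E_\epsilon\big[\varphi_\tau(\epsilon)^2I\big(M_N|\varphi_\tau(\epsilon)|>\eta\sqrt N\big)\big]\to0 .$$

*Case (ii) with $\overline\beta=\beta_*$.* By the definition of $Q$,
$$NS=\sum_{i=1}^n\Big[(m-1)\xi_{ji}-m\zeta_{ji}-\sum_{l\ne j}\xi_{li}\Big].$$
The brackets are i.i.d., centered and square integrable, with covariance
$$(m-1)^2A-m(m-1)(B+B^{\mathrm T})+4m^2c(\tau)\Sigma+(m-1)A=m\Omega .$$
The central limit theorem gives the claim.

*Case (ii) in general.* This step goes beyond the calculation in [14], which treats $\overline\beta$ as nonrandom. It uses the contraction inequality [10, Theorem 4.12]: if $\sigma_i$ are independent uniform signs, $\psi_i$ are 1-Lipschitz functions with $\psi_i(0)=0$, and $U\subset\mathbb R^n$ is bounded, then
$$\mathrm E\sup_{t\in U}\Big|\sum_i\sigma_i\psi_i(t_i)\Big|\le2\,\mathrm E\sup_{t\in U}\Big|\sum_i\sigma_it_i\Big| .$$
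Let $\Delta_l(h)$ be the $k$-th coordinate of $\nabla Q_l(\beta_*+h)-\nabla Q_l(\beta_*)$. Moving the initial value from $\beta_*$ to $\beta_*+h$ changes $S_k$ by $m^{-1}\sum_{l\ne j}[\Delta_l(h)-\Delta_j(h)]$. Since $\varphi_\tau$ is 2-Lipschitz,
$$n\Delta_l(h)=\sum_i\psi_{li}(2x_{lik}\,x_{li}^{\mathrm T}h),$$
where $\psi_{li}$ is 1-Lipschitz, vanishes at zero and depends only on $(x_{li},y_{li})$.

Exchanging the $i$-th observations of machines $l$ and $j$ preserves the law of the data and changes the sign of the $i$-th term of $\Delta_l-\Delta_j$. We may thus insert random signs. The triangle, contraction and Cauchy–Schwarz inequalities then give
$$\mathrm E\sup_{\|h\|\le\eta}|\Delta_l(h)-\Delta_j(h)|\le\frac{8\eta}n\,\mathrm E\Big\|\sum_i\sigma_ix_{jik}x_{ji}\Big\|\le8\eta\sqrt{\mathrm E\|x\|^4/n}.$$
For every $\eta>0$, $\mathrm P(\|\overline\beta-\beta_*\|>\eta)\to0$. By Markov's inequality, replacing $\beta_*$ by $\overline\beta$ therefore changes $S$ by $o_p(N^{-1/2})$. ∎

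In the remaining proofs we work on the event of Lemma 2(a), where Lemma 1 applies. We use $S=O_p(N^{-1/2})$ throughout.

*Proof of Theorem 1:* Since $v_k\le\lambda\to0$, Lemma 1(a) gives $u=o_p(1)$. Hence, with probability tending to one, $|\widehat\beta_k|>a\lambda$ for all $k\le q$, and so $v_1=0$ by (2.3). A second use of Lemma 1(a) gives $\|u\|\le\|S\|/\kappa=O_p(N^{-1/2})$. ∎

*Proof of Theorem 2:* (a) By Theorem 1 and $\sqrt N\lambda\to\infty$, both $\|u\|$ and $\|S\|$ are $o_p(\lambda)$. With probability tending to one, every $k>q$ therefore has $|\widehat\beta_k|\le\lambda$ and $v_k=\lambda>\|S\|+L\|u\|$. Lemma 1(b) gives $\widehat\beta_2=0$.

(b) When $u_2=0$, the first $q$ rows of (2.6) read
$$\sqrt Nu_1=-H_{11}^{-1}\big(\sqrt NS_1+\sqrt Nz_1\big). \tag{A.2}$$
Here $\|z_1\|\le\|v_1\|=o_p(N^{-1/2})$, and $H_{11}\xrightarrow{\mathrm P}2g(\tau)\Sigma_{11}$ by Lemma 2(b). This proves (3.2), and Lemma 3 with Slutsky's theorem gives the limit law. ∎

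*Proof of Theorem 3:* The assumptions on $\lambda$ and $\widetilde\beta$ give
$$\sqrt Nv_k=\sqrt N\lambda\,|\widetilde\beta_k|^{-r}\xrightarrow{\mathrm P}0\quad(k\le q),\qquad \sqrt Nv_k=\frac{N^{(r+1)/2}\lambda}{|\sqrt N\widetilde\beta_k|^{r}}\xrightarrow{\mathrm P}\infty\quad(k>q).$$
By the first limit and Lemma 1(a), $u=O_p(N^{-1/2})$. By the second limit and Lemma 1(b), $\widehat\beta_2=0$ with probability tending to one. Since $\|v_1\|=o_p(N^{-1/2})$, part (b) follows from (A.2) exactly as above. ∎
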